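# On the Sample Complexity of Uncertainty Calibration for Equivariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In pose estimation, molecular modeling and prediction on graphs, labels are scarce, symmetry is plentiful, and predictions need trustworthy uncertainties. It has been unclear whether the symmetry that makes equivariant models accurate also makes them easier to calibrate. We answer this question in the minimax sense. For every compact group, compact outcome space and bounded equicontinuous proper loss, we characterize the number of samples needed to fully calibrate an equivariant model while keeping its accuracy. Up to slack in the tolerances, reaching calibration error $\varepsilon$ costs $\varepsilon^{-2}$ times the size of the smallest *equivariant code* for the model's output.

Three conclusions follow. Symmetry that acts only on the inputs gives no gain. Symmetry that acts on the outcomes can give an infinite gain: calibration in total variation is possible without smoothness assumptions exactly when the outcomes form finitely many orbits. The gain survives a symmetry mismatch of order $\varepsilon$ and is lost beyond it. We obtain sharp rates for pose estimation, and show that $\Theta(\log d)$ samples are necessary and sufficient to calibrate a forecast of a direction in $\mathbb R^d$.

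## 1 Introduction

Equivariant networks build a group action into the architecture, and their effect on accuracy is well studied. Their effect on *calibration*, the agreement between forecast probabilities and observed frequencies, is less clear. Berman et al. (2026) bounded the calibration error of invariant and equivariant functions at the population level. Their experiments revealed an asymmetry. A wrong symmetry damaged calibration, while a correct invariance improved accuracy with no consistent benefit to calibration.

This leaves two basic questions open. Which symmetries make calibration easier, and by how much? How much mismatch can the benefit tolerate? Population bounds cannot settle these questions, since a forecaster who knows the data distribution can always be calibrated. The difficulty is to become calibrated from few labels without discarding what the model knows.

We therefore study the number of labeled samples needed to turn an equivariant model into a predictor that has calibration error at most $\varepsilon$ and loses at most $\delta$ in a proper loss. We require calibration of the whole predictive distribution, allow any algorithm, and assume nothing about the data beyond exact or approximate symmetry. Our contributions are the following.

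1. We prove a *coding theorem* that bounds this sample complexity from both sides, with constants independent of the group, the outcome space and the loss (Theorem 1). It also locates the mismatch at which symmetry stops helping.
2. We show that calibration is *possible* exactly when the group has finitely many orbits on the outcomes. If that holds and the outcome space is infinite, mismatch $\mu$ leaves an irreducible error between $2\mu$ and $4\mu$ (Theorem 2).
3. For *classification*, we identify the groups for which the cost under the Brier score does not grow with the number of labels (Section 5).
4. For *regression*, we find sharp rates for orientations and directions (Section 6).

The table lists some consequences. The first two rows hold for $\varepsilon\le\delta$ with $\delta$ small. In the others, $\delta$ and then $\varepsilon$ are fixed small constants.

| Outcome and loss | Group | With symmetry | Without symmetry |
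|---|---|---|---|
| Orientation, geodesic loss | $SO(3)$ | $\Theta(\varepsilon^{-2}\delta^{-3})$ | impossible |
| Direction in $\mathbb R^3$, geodesic loss | $SO(3)$ | $\Theta(\varepsilon^{-2}\delta^{-1})$ | impossible |
| Direction in $\mathbb R^d$, cosine loss | $O(d)$ | $\Theta(\log d)$ | impossible |
| Node or edge of an $m$-node graph, Brier score | $S_m$ | $O(1)$ | $m^{\Omega(1/\sqrt\delta)}$ |
| One of $K$ labels, top-$K/2$ error | $S_K$ | $O(1)$ | $e^{\Omega(K)}$ |

## 2 Related Work

**Equivariant Learning.** The closest work in subject is Berman et al. (2026), which builds on the theory of symmetry mismatch of Wang et al. (2023). Neither paper studies the sample cost of achieving calibration. For regression accuracy, Tahmasebi and Jegelka (2023) determine the gain from invariance in terms of the quotient of the input space. We find that the gain for calibration is governed by the output side. Dobriban and Yu (2025), Shen and Yu (2026) and Bousias et al. (2026) use symmetry to build prediction sets, whose guarantee concerns coverage rather than the whole predictive distribution.

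**Calibration Error.** Our notion is canonical calibration (Vaicenavicius et al., 2019). The standard distribution-free remedy is binning (Zadrozny and Elkan, 2001; Kumar et al., 2019). Gopalan et al. (2024) prove that *auditing* canonical calibration needs exponentially many samples in the number of labels. Bairaktari and Nguyen (2025) achieve relaxed notions with polynomially many. Hu et al. (2026) find the optimal rate for binary online recalibration when $\delta=\varepsilon^2$. These works treat finitely many labels and no group action.

**Borrowed Techniques.** Our code size is a variant of smooth max-information (Berta et al., 2011). Ciosek et al. (2026) also add noise to forecasts, in order to make calibration error estimable. The negative part of Theorem 2 is a minimax, equivariant form of the fact that general distributions cannot be learned in total variation (Devroye and Györfi, 1990). Sampling from a random finite population is a standard device for such results (Barber, 2020). The lower bound in Theorem 3 uses Assouad's method. As in Hu et al. (2026) and Lu et al. (2026), it first forces the predictor to separate many cells and then charges it for each.

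## 3 Background

### 3.1 Equivariance and Symmetry Mismatch

Let $G$ be a compact metrizable group. A *uniform* element of $G$ is one drawn from Haar measure. The group acts measurably on a standard Borel input space $\mathcal X$, and continuously on a compact metric outcome space $\mathcal Y$ with at least two points.

A *forecast* is an element of the space $\mathcal P$ of probability measures on $\mathcal Y$, on which $G$ acts by push-forward. A *model* is a Borel map $f:\mathcal X\to\mathcal P$ with $f(gx)=gf(x)$. A point prediction $a$ is identified with the Dirac forecast $e_a$. A Markov kernel $\kappa$ is *equivariant* if $\kappa(gx)$ is the push-forward of $\kappa(x)$ by $g$.

For a signed measure $\sigma$, let $\|\sigma\|$ be the total mass of $|\sigma|$. If $(X,Y)\sim P$, let $P^G$ be the law of $(gX,gY)$ for an independent uniform $g$. The *mismatch* of $P$ is $\frac12\|P-P^G\|\in[0,1]$. It registers both labels that break the symmetry and inputs that prefer certain poses.

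### 3.2 Proper Losses

**Assumption 1.** The loss $\ell:\mathcal P\times\mathcal Y\to[0,1]$ is Borel and satisfies $\ell(gq,gy)=\ell(q,y)$. The functions $\ell(q,\cdot)$, $q\in\mathcal P$, are equicontinuous. The loss is proper, meaning that $L(\eta,q):=\int\ell(q,y)\,\eta(dy)$ is minimized at $q=\eta$.

Equicontinuity is automatic for finite $\mathcal Y$. Changing the first argument of $L$ from $\eta$ to $q$ changes its value by at most $\frac12\|\eta-q\|$. Together with $L(q,q)\le L(q,\eta)$, this gives
$$L(\eta,q)\le L(\eta,\eta)+\|\eta-q\|.\tag{1}$$

**Example 1 (Decision problems).** Let $c(a,y)\in[0,1]$ be a continuous invariant cost, with actions $a$ in a compact metric $G$-space. Choose a Borel minimizer $a(q)$ of $\int c(a,y)\,q(dy)$. For uniform $g$, call $A=g^{-1}a(gq)$ the *random Bayes action* of $q$. It is optimal for $q$ and its law is equivariant, so $\ell(q,y)=\mathbb E\,c(A,y)$ satisfies Assumption 1.

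### 3.3 Calibration Problem

A *predictor* is a Markov kernel $h$ from $\mathcal X$ to $\mathcal P$. It need not be equivariant. With $(X,Y)\sim P$ and $Q\sim h(X)$, its calibration error and excess loss are
$$\mathrm{ECE}_P(h)=\mathbb E\,\|\mathrm{Law}(Y\mid Q)-Q\|,\qquad R_P(h)=\mathbb E\,\ell(Q,Y)-\mathbb E\,\ell(f(X),Y).$$
For classification, this ECE is at least the top-label ECE used by Berman et al.

Write $\Omega=\mathcal P\times\mathcal Y$. For a signed measure $\lambda$ on $\Omega$ with first marginal $\lambda^1$, put
$$\mathrm{Res}\,\lambda=\lambda-\lambda^1(dq)\,q(dy).$$
The map $\mathrm{Res}$ is linear with norm at most $2$, and $\mathrm{ECE}_P(h)=\|\mathrm{Res}\,\mathrm{Law}(Q,Y)\|$.

**Definition 1 (Sample complexity).** Let $n_G(\varepsilon,\delta;\mu)$ be the least $n\ge1$ with the following property. For every $\mathcal X$ and every model $f$, some possibly randomized learner maps $n$ i.i.d. samples from $P$ to a predictor $h$ such that
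$$\mathbb E\,\mathrm{ECE}_P(h)\le\varepsilon\quad\text{and}\quad\mathbb E\,R_P(h)\le\delta$$
for all $P$ with mismatch at most $\mu$. If there is no such $n$, the value is $\infty$. We omit $\mu$ when it is $0$.

Learners are measurable. We use without comment that densities, disintegrations, maxima and positive parts of measurable families of finite measures on a standard Borel space have jointly measurable versions (Kallenberg, 2017, Chapter 1).

## 4 Equivariant Calibration Bounds

This section proves that calibrating a model is equivalent to blurring its output, by a rule fixed before any data are seen, until the position of the outcome *relative to* the forecast is easy to learn.

### 4.1 Equivariant Codes

Let $\kappa$ be a kernel from $\mathcal P$ to $\mathcal P$ and let $\omega=(p,y)\in\Omega$. Define $\lambda_\omega(\kappa)$ as the law of $(Z,gy)$, where $g$ is uniform and $Z\sim\kappa(gp)$. If $\kappa$ is equivariant, this is also the law of $(gZ,gy)$ with $Z\sim\kappa(p)$, so it records only the orbit of the pair $(Z,y)$.

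**Definition 2 (Equivariant code).** A $(\delta,\gamma)$-code consists of an equivariant kernel $\kappa$ and a finite measure $\nu$ on $\Omega$ such that, for every $\omega=(p,y)$,
$$\mathbb E_{Z\sim\kappa(p)}\,\ell(Z,y)\le\ell(p,y)+\delta,\qquad\|(\lambda_\omega(\kappa)-\nu)_+\|\le\gamma.$$
We call $\delta$ the *distortion*, $\gamma$ the *overflow* and $\|\nu\|$ the *size*. Let $C_G(\delta,\gamma)$ be the infimum of the sizes. Let $C_1$ be the same quantity for the trivial group.

**Note 1.** If all pairs $(Z,y)$ lie in $M$ fixed orbits, then summing the invariant probability measures on these orbits gives size $M$ and overflow $0$. In the other direction, every code satisfies $\nu(B)\ge\lambda_\omega(B)-\gamma$ for all $\omega$ and all Borel $B$.

**Theorem 1 (Coding theorem).** Let $\varepsilon>0$, $\delta\ge0$, $\gamma\in(0,1]$ and $\mu\in[0,1]$.

**(a)** Codes give learners, even under small mismatch:
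$$n_G(\varepsilon+4\mu,\ \delta+\varepsilon;\ \mu)\le\frac{36\,C_G(\delta,\varepsilon/6)}{\varepsilon^2}+1.$$

**(b)** No learner does substantially better. If $\varepsilon\le2^{-10}\gamma^2$, then
$$n_G(\varepsilon,\delta)\ge2^{-28}\gamma^5\,\frac{C_G(\delta+\gamma,\gamma)-1}{\varepsilon^2}.$$

**(c)** Larger mismatch brings back the cost of having no symmetry. If $\varepsilon\le2^{-10}\gamma^2\mu$, then
$$n_G(\varepsilon,\delta;\mu)\ge2^{-28}\gamma^5\mu^2\,\frac{C_1(\delta+\gamma,\gamma)-1}{\varepsilon^2}.$$

### 4.2 Upper Bound

*Proof of Theorem 1(a).* Put $\gamma=\varepsilon/6$. We may assume that $C_G(\delta,\gamma)$ is finite. Let $n=\lfloor C_G(\delta,\gamma)/\gamma^2\rfloor+1$ and fix a $(\delta,\gamma)$-code with $\|\nu\|\le n\gamma^2$. From the sample, form
$$\omega_i=(f(X_i),Y_i),\qquad\hat\lambda=\frac1n\sum_i\lambda_{\omega_i}.$$
Since $f$ is equivariant, $\bar\lambda=\mathbb E\hat\lambda$ is the law of $(Z,Y)$ when $(X,Y)\sim P^G$ and $Z\sim\kappa(f(X))$.

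Write $\lambda_\omega=\varphi_\omega\nu+(\lambda_\omega-\nu)_+$ with $0\le\varphi_\omega\le1$, and let $\bar\varphi=\mathbb E\varphi_{\omega_1}$. Pointwise, $\operatorname{Var}\varphi_{\omega_1}\le\bar\varphi$. Also $\int\bar\varphi\,d\nu\le1$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\lambda-\bar\lambda\|\le2\gamma+\int\sqrt{\bar\varphi/n}\,d\nu\le2\gamma+\sqrt{\|\nu\|/n}\le3\gamma.$$

Disintegrate $\hat\lambda=\hat\lambda^1(dz)\,q_z(dy)$ and $\bar\lambda=\bar\lambda^1(dz)\,\eta_z(dy)$. As $\hat\lambda$ is invariant, we may replace $q_z$ by $\int g^{-1}q_{gz}\,dg$ and so assume that $z\mapsto q_z$ is equivariant. The predictor $h$ draws $Z\sim\kappa(f(x))$ and reports $Q=q_Z$. Define
$$D:=\int\|\eta_z-q_z\|\,\bar\lambda^1(dz)=\|\bar\lambda-\bar\lambda^1(dz)\,q_z(dy)\|\le2\|\hat\lambda-\bar\lambda\|.$$
Then $\mathbb ED\le\varepsilon$.

Conditioning on $Q$ instead of $Z$ and applying Jensen's inequality gives $\mathrm{ECE}_{P^G}(h)\le D$. Since $\mathrm{Res}$ has norm at most $2$, it follows that $\mathrm{ECE}_P(h)\le D+4\mu$.

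By (1) and properness, $L(\eta_z,q_z)\le L(\eta_z,z)+\|\eta_z-q_z\|$. Integrating and using the distortion bound gives $R_{P^G}(h)\le\delta+D$. Finally, $R_P(h)=R_{P^G}(h)$ because $h$ and $f$ are equivariant. ∎

**Remark 1.** In classification, break ties for the top label uniformly at random. The confidence and correctness of this predictor then have the same joint law under $P$ and $P^G$. Its expected top-label ECE is therefore at most $\varepsilon$ under *any* mismatch.

### 4.3 When Calibration Is Possible

A small random group element, applied to a forecast, smooths the relative position of the outcome along its orbit, however singular the data are. The next lemma makes this precise.

**Lemma 1.** Suppose $\mathcal Y/G$ is finite and let $t>0$. There is an equivariant kernel $\Phi$ from $\mathcal P$ into a finite union of orbits in $\mathcal P$ such that:

1. if $p'\sim\Phi(p)$, then $\sup_y|\ell(p',y)-\ell(p,y)|\le t$ almost surely;
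2. the measures $\pi_\omega:=\lambda_\omega(\Phi)$, $\omega\in\Omega$, are bounded above by one finite measure and form a totally bounded set for $\|\cdot\|$.

*Proof.* By Arzelà–Ascoli, there are $p_1,\dots,p_N$ such that each $\ell(p,\cdot)$ is uniformly within $t/2$ of some $\ell(p_j,\cdot)$. Let $j(p)$ be the least such index. By equicontinuity and compactness, the identity has an open neighborhood $U$ with $|\ell(q,b^{-1}y)-\ell(q,y)|\le t/2$ for all $b\in U$ and all $q,y$.

Given $p$, draw $g$ uniformly from $G$ and $b$ uniformly from $U$, and output $p'=g^{-1}b\,p_{j(gp)}$. This kernel is equivariant by invariance of Haar measure. The value $\ell(p',y)=\ell(p_{j(gp)},b^{-1}gy)$ is within $t$ of $\ell(gp,gy)=\ell(p,y)$, which proves the first claim.

Fix a representative of each orbit in $\mathcal Y$. Condition on $g$, and write $gy=ay_0$ with $a\in G$ and $y_0$ a representative. This exhibits $\pi_\omega$ as a mixture of the laws of $(g'p_j,\,g'b^{-1}ay_0)$, with $g'$ uniform.

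The element $b^{-1}a$ has Haar density $\mathbf 1_{U^{-1}a}/\mathrm{Haar}(U)$. As $a$ varies, these densities are uniformly bounded. They also form a compact subset of $L^1(G)$, because translation is continuous there. There are finitely many pairs $(j,y_0)$. Domination and total boundedness are preserved by applying a fixed kernel, by finite unions and by mixing, which proves the second claim. ∎

**Theorem 2.** Let $\varepsilon,\delta>0$.

**(a)** If $\mathcal Y/G$ is finite, then $n_G(\varepsilon,\delta;\mu)<\infty$ whenever $\varepsilon>4\mu$.

**(b)** If $\mathcal Y/G$ is infinite, then $n_G(\varepsilon,\delta)=\infty$ whenever $\varepsilon<2$.

**(c)** If $\mathcal Y$ is infinite, then $n_G(\varepsilon,\delta;\mu)=\infty$ whenever $\varepsilon<2\mu$.

*Proof.* Lemma 1 gives $C_G(t,0)<\infty$ for every $t>0$, so (a) follows from Theorem 1(a).

Put $(H,w)=(G,1)$ for (b) and $(H,w)=(\{1\},\mu)$ for (c). Let $u\in\mathcal P$ be $G$-invariant, let $\mathcal X$ be a point, and let $f=u$. Fix $N$ distinct $H$-orbits in $\mathcal Y$ and draw $O_1,\dots,O_m$ from them uniformly and independently. The law
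$$P=(1-w)u+\frac wm\sum_i\mathrm{Unif}(O_i)$$
has the permitted mismatch.

Generate each of the $n$ samples by first choosing a mixture component. Let $B$ be the union of the $O_i$ whose index is never chosen, so $P(B)\ge w(1-n/m)$. These orbits are independent of the learner's mean forecast $\bar q=\mathbb E[Q\mid h]$. Hence $\mathbb E\,\bar q(B)\le m/N$, and
$$\mathbb E\,\mathrm{ECE}_P(h)\ge\mathbb E\|P-\bar q\|\ge2w(1-n/m)-2m/N.$$
Let $N\to\infty$ and then $m\to\infty$. ∎

### 4.4 Lower Bounds

We now extract a code from an arbitrary learner. The measure $\nu$ will come from the following lemma, which turns small sampling fluctuations into approximate domination.

**Lemma 2.** Let $\xi_1,\xi_1',\dots,\xi_k,\xi_k'$ be i.i.d. random signed measures with bounded norm and mean $\bar\xi$. Put $S=\mathbb E\|\sum_i(\xi_i-\xi_i')\|$. For each $\theta\in(0,1]$ there is a measure $\nu$ with
$$\|\nu\|\le2\theta S,\qquad\mathbb E\|(|\xi_1|-\nu)_+\|\le\|\bar\xi\|+\frac{2S}{\theta k}.$$

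*Proof.* Let $W_i=|\xi_i-\bar\xi|$ and $a_l=\mathbb E\|W_1\vee\dots\vee W_l\|$, with $a_0=0$. For signed measures $\zeta_i$, the quantity $\|\bigvee_i|\zeta_i|\,\|$ is the supremum of $\sum_i\int\varphi_i\,d\zeta_i$ over functions with $\sum_i|\varphi_i|\le1$. Jensen's inequality therefore gives
$$a_l\le\mathbb E\Big\|\bigvee_{i\le l}|\xi_i-\xi_i'|\Big\|.$$

For $1\le l\le k$, choose $b=\lfloor k/l\rfloor\ge k/(2l)$ disjoint blocks of $l$ indices. For real $c_i$ and independent uniform signs $s_i$, Khintchine's inequality (Szarek, 1976) and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_is_ic_i\Big|\ge\Big(\frac12\sum_ic_i^2\Big)^{1/2}\ge\frac1{\sqrt{2b}}\sum_{\text{blocks }B}\max_{i\in B}|c_i|.$$
Inserting random signs does not change $S$. Apply the last display to the densities of the $\xi_i-\xi_i'$ with respect to $\sum_i|\xi_i-\xi_i'|$, integrate, and take expectations. This yields $S\ge\sqrt{b/2}\,a_l$, so
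$$a_l\le2S\sqrt{l/k}.$$

Take $l=\lceil\theta^2k\rceil$ and $\nu=\mathbb E\bigvee_{i<l}W_i$. Then $\|\nu\|=a_{l-1}\le2\theta S$. For indices in $\{1,\dots,l\}$ we have $\sum_j(W_j-\bigvee_{i\ne j}W_i)_+\le\bigvee_iW_i$. By Jensen's inequality and exchangeability,
$$\mathbb E\|(W_l-\nu)_+\|\le\mathbb E\Big\|\Big(W_l-\bigvee_{i<l}W_i\Big)_+\Big\|\le\frac{a_l}l\le\frac{2S}{\theta k}.$$
The claim follows from $|\xi_l|\le W_l+|\bar\xi|$. ∎

*Proof of Theorem 1(b) and (c).* Put $(H,w)=(G,1)$ for (b) and $(H,w)=(\{1\},\mu)$ for (c). By Theorem 2 we may assume that $\mathcal Y/H$ is finite. Let
$$t=1/\lceil31/\gamma\rceil\ge\gamma/32,\qquad\alpha=\varepsilon/w\le t^2.$$
Suppose a learner succeeds with $n$ samples for $\mathcal X=\mathcal P$ and $f$ the identity. Put $M=4n\alpha^2/t^4$. We construct a $(\delta+\gamma,\gamma)$-code for $H$ of size at most $2M/t+1$. Rearranging this bound gives both claims.

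In this proof, $\lambda_\omega$ is formed with $H$ in place of $G$, while the measures $\pi_\omega$ of Lemma 1 are still formed with $G$. For $\omega=(p,y)$, define
$$\sigma_\omega=\mathrm{Res}\,\lambda_\omega(\kappa),\qquad r_\omega(\kappa)=\int\ell\,d\lambda_\omega(\kappa)-\ell(p,y),\qquad v_\omega(\kappa,\nu)=\|(|\sigma_\omega|-\nu)_+\|.$$
Here $r_\omega\in[-1,1]$ is affine in $\kappa$. The quantity $v_\omega\in[0,2]$ is the supremum of $\int\varphi\,d\sigma_\omega-\int|\varphi|\,d\nu$ over $|\varphi|\le1$. It is therefore jointly convex in $(\kappa,\nu)$ and obeys Jensen's inequality.

Let $\mathcal K$ be the convex set of pairs $(\kappa,\nu)$ in which $\kappa$ is $G$-equivariant, $\nu$ is $G$-invariant and $\|\nu\|\le M$.

**Step 1: Bounds on average.** We claim that for every $G$-invariant law $\pi$ on $\Omega$, some pair in $\mathcal K$ satisfies
$$\int r\,d\pi\le\delta+2t^2,\qquad\int v\,d\pi\le13t^2.\tag{2}$$

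Let $m=n/t^2$ and $k=m-n\ge m/2$. Draw $\omega_1,\dots,\omega_m$ independently from $\pi$, and run the learner on
$$P=(1-w)\pi+\frac wm\sum_{i=1}^m\mathrm{Unif}(H\omega_i).$$
This law is invariant in case (b) and has mismatch at most $\mu$ in case (c).

Generate each training point by first choosing a mixture component. Let $J$ consist of the first $k$ indices that are never chosen. Let $\mathcal F$ be generated by the component choices, the sample, the learner's randomness and the $\omega_i$ with $i\notin J$. Given $\mathcal F$, the learner's output $\kappa$ is fixed, and the $\omega_i$ with $i\in J$ are still i.i.d. with law $\pi$.

Write $\bar r=\int r\,d\pi$ and $\bar\sigma=\int\sigma\,d\pi$. By linearity,
$$R_P(\kappa)=\bar r+\frac wm\sum_i(r_{\omega_i}-\bar r),\qquad\mathrm{ECE}_P(\kappa)=\Big\|\bar\sigma+\frac wm\sum_i(\sigma_{\omega_i}-\bar\sigma)\Big\|.$$
The terms with $i\in J$ have conditional mean zero, and there are $n=t^2m$ other terms. The learner's guarantees thus imply
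$$\mathbb E\,\bar r\le\delta+2t^2,\qquad\mathbb E\|\bar\sigma\|\le\varepsilon+4t^2\le5t^2.$$

Replace $(\omega_i)_{i\in J}$ by independent copies $(\omega_i')_{i\in J}$ and use the triangle inequality. This gives
$$\mathbb E\Big\|\sum_{i\in J}(\sigma_{\omega_i}-\sigma_{\omega_i'})\Big\|\le2m\alpha.$$
Apply Lemma 2 conditionally on $\mathcal F$, with $\theta=\alpha/t^2$. We obtain an $\mathcal F$-measurable $\nu$ with
$$\mathbb E\|\nu\|\le\frac{4m\alpha^2}{t^2}=M,\qquad\mathbb E\int v\,d\pi\le5t^2+\frac{4mt^2}k\le13t^2.$$
By convexity, the deterministic pair $(\mathbb E\kappa,\mathbb E\nu)$ satisfies (2).

It remains to symmetrize. For any pair, put $\kappa^g(p)=g^{-1}\kappa(gp)$ and $\nu^g=g^{-1}\nu$. Since $H$ is normal in $G$, we have $\lambda_\omega(\kappa^g)=g^{-1}\lambda_{g\omega}(\kappa)$. Hence
$$r_\omega(\kappa^g)=r_{g\omega}(\kappa),\qquad v_\omega(\kappa^g,\nu^g)=v_{g\omega}(\kappa,\nu).\tag{3}$$
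As $\pi$ is invariant, averaging over $g$ preserves (2) and produces a pair in $\mathcal K$.

**Step 2: Bounds at every point.** Take $\Phi$ from Lemma 1, and choose a finite $t$-net $\pi^1,\dots,\pi^N$ within the family $\{\pi_\omega\}$. Let $\pi'$ and $\pi''$ be convex combinations of the net. Applying (2) to $(1-t)\pi'+t\pi''$ gives a pair in $\mathcal K$ with
$$\int r\,d\pi'\le\delta+3t,\qquad\int v\,d\pi''\le13t.$$

For finitely many convex functions on a convex set, the infimum of their maximum equals the largest infimum of a convex combination of them (Fan, 1953). Apply this to the $2N$ functions $\int r\,d\pi^i-\delta-3t$ and $\int v\,d\pi^i-13t$ on $\mathcal K$. We have just shown that every convex combination has infimum at most $0$. So one pair $(\kappa,\nu)\in\mathcal K$ makes all $2N$ functions at most $t$. By the net property,
$$\int r\,d\pi_\omega\le\delta+5t,\qquad\int v\,d\pi_\omega\le15t\qquad\text{for all }\omega.$$

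Now precede $\kappa$ by $\Phi$. By equivariance of $\Phi$, the composite has
$$\lambda_{(p,y)}(\kappa\Phi)=\mathbb E_{p'\sim\Phi(p)}\,\lambda_{(p',y)}(\kappa).$$
By (3), the functions $r(\kappa)$ and $v(\kappa,\nu)$ are $G$-invariant. Their expectations at $(p',y)$ therefore equal their integrals against $\pi_{(p,y)}$. Renaming the composite $\kappa$, and using convexity and the first part of Lemma 1, we obtain
$$r_\omega\le\delta+6t,\qquad v_\omega\le15t\qquad\text{for all }\omega.\tag{4}$$

**Step 3: From residuals to a code.** Inequality (4) controls $|\sigma_\omega|$, whereas a code must control $\lambda_\omega$. Let $\tau$ be the first marginal of $\nu$. Let $m_p$ be the first marginal of $\lambda_{(p,y)}$, which does not depend on $y$. Both are $H$-invariant, and $m_{gp}=m_p$ for $g\in H$.

Choose a jointly measurable density $\psi(p,z)$ of $m_p$ with respect to $m_p+\tau/t$. By averaging over $H\times H$, we may make it $H$-invariant in each argument. Put $E_p=\{z:\psi(p,z)>1/2\}$. Then $\tau(E_p)\le t$, and $m_p\le\tau/t$ outside $E_p$. Define
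$$\nu'=\nu+t^{-1}\tau(dz)\,z(dy),\qquad\text{so that}\quad\|\nu'\|\le2M/t.$$
Since $\lambda_\omega=\sigma_\omega+m_p(dz)\,z(dy)$, the overflow of $\lambda_\omega$ over $\nu'$ outside $E_p\times\mathcal Y$ is at most $15t$.

On $E_p\times\mathcal Y$, the mass of $|\sigma_\omega|$ is at most $15t+\tau(E_p)\le16t$. Also $\lambda_{(p,y)}-\lambda_{(p,y')}=\sigma_{(p,y)}-\sigma_{(p,y')}$. Therefore
$$|\lambda_{(p,y)}-\lambda_{(p,y')}|(E_p\times\mathcal Y)\le32t\qquad\text{for all }y,y'.\tag{5}$$

Suppose first that $H$ is not transitive on $\mathcal Y$. For $y$ and $y'$ in different orbits, the two measures in (5) are mutually singular, so $m_p(E_p)\le16t$. Thus $(\kappa,\nu')$ has overflow at most $31t\le\gamma$ and is the required code.

Suppose instead that $H$ is transitive, so $H=G$. Let $u$ be the invariant law on $\mathcal Y$. The function $\ell(u,\cdot)$ is constant. For $Z\sim\kappa(p)$, put
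$$b(y)=\mathbb E\big[\ell(Z,y)\mathbf 1_{E_p}(Z)\big]=\int_{E_p\times\mathcal Y}\ell\,d\lambda_{(p,y)}.$$
By (5), any two values of $b$ differ by at most $16t$. Properness then gives
$$m_p(E_p)\,\ell(u,y)=m_p(E_p)\,L(u,u)\le\int b\,du\le b(y)+16t.$$

Modify $\kappa$ to output $u$ whenever $Z\in E_p$. The new kernel is equivariant and has distortion at most $\delta+22t$. The redirected part of $\lambda_\omega$ is bounded by the probability measure that puts $z=u$ and $y\sim u$. Adding that measure to $\nu'$ gives a code with overflow at most $15t$ and size at most $2M/t+1$. ∎

**Remark 2 (Invariance gives no gain).** When $\mathcal Y/H$ is finite, the lower bounds hold for *each* surjective model $f$, whatever the action on its inputs. Indeed, the hard distributions use only the finitely many orbits $Gp_j$ of Lemma 1. Choose $x_j$ with $f(x_j)=p_j$. Lift a forecast $p\in Gp_j$ to the input $gx_j$, with $g$ uniform subject to $gp_j=p$. This lift is equivariant, so it converts a learner for $f$ into a learner for the hard distributions.

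If $G$ acts trivially on $\mathcal Y$, then $C_G=C_1$. So for a surjective invariant classifier, the bounds of Theorem 1 are those of the problem without symmetry, however large $G$ is.

## 5 Equivariant Classification Calibration

Let $\mathcal Y=\{1,\dots,K\}$. We show that a group that permutes the labels can remove all dependence on $K$, and that a small mismatch can restore it.

### 5.1 Bounds for the Brier Score

Take $\ell(q,y)=\frac12\|q-e_y\|_2^2$. Let $o_r(G)$ be the number of orbits of $G$ on $\mathcal Y^r$.

**Proposition 1.** For every integer $r\ge1$,
$$C_G\Big(\frac1{2r},0\Big)\le o_{r+1}(G),\qquad C_G\Big(\frac1{32r^2},\frac14\Big)\ge\frac{o_{r+1}(G)}{2(2r)^r}.$$

*Proof.* For the upper bound we use Maurey's empirical method. Let $Z$ be the empirical distribution of $r$ independent draws from $p$. Then $\mathbb EZ=p$ and $\mathbb E\|Z-p\|_2^2\le1/r$, so the distortion is at most $1/(2r)$. The pair $(Z,y)$ is an equivariant image of an $(r+1)$-tuple, and Note 1 applies.

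For the lower bound, call a label $i$ *heavy* for $z$ if $z_i\ge1/(2r)$. For an orbit $O\subset\mathcal Y^{r+1}$, let $B_O$ be the invariant set of pairs $(z,y)$ such that $(y_1,\dots,y_r,y)\in O$ for some heavy $y_1,\dots,y_r$. Each pair lies in at most $(2r)^r$ of these sets.

Fix $(y_1,\dots,y_r,y)\in O$ and let $p=\frac1r\sum_ie_{y_i}$. Averaging the distortion bound over labels drawn from $p$ gives $\mathbb E\|Z-p\|_2^2\le1/(16r^2)$. By Markov's inequality, all the $y_i$ are heavy for $Z$ with probability at least $3/4$. Note 1 gives $\nu(B_O)\ge1/2$. Summing over $O$ finishes the proof. ∎

Combining Proposition 1 with Theorem 1(a) and (b) gives an exact criterion.

**Corollary 1.** Consider any family of permutation groups. Under the Brier score, $n_G(\varepsilon,\delta)$ is bounded over the family for each $\varepsilon,\delta>0$ if and only if $o_r(G)$ is bounded over the family for each $r$.

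### 5.2 Classification Examples

**Example 2 (Graphs).** Let the label be a $k$-tuple of nodes of an $m$-node graph, with $G=S_m$. An orbit of tuples is determined by its pattern of equal entries. Hence $o_{r+1}(G)$ is at most the number of partitions of a set of size $k(r+1)$, the count that also governs equivariant linear layers (Maron et al., 2019). The cost of calibration is therefore bounded independently of $m$. For the trivial group, $o_{r+1}=m^{k(r+1)}$.

**Example 3 (An exponential jump under mismatch).** Let $K$ be even and $G=S_K$. In Example 1, let actions be sets $A$ of $K/2$ labels, with cost $\mathbf 1(y\notin A)$. Write $u_A$ for the uniform law on $A$. The code that outputs $u_A$ for the random Bayes action $A$ has zero distortion and uses two orbits of pairs. Thus $C_G(0,0)\le2$.

Now take a $(1/8,1/4)$-code for the trivial group. For each action $A$, let $B_A=\{(z,y):L(u_A,z)\le1/4\}$. Since $L(u_A,u_A)=0$, Markov's inequality and Note 1 give $\nu(B_A)\ge1/4$.

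For fixed $z$, the average of $\ell(z,\cdot)$ over all labels is $1/2$. By Hoeffding's inequality for sampling without replacement, a fixed pair lies in $B_A$ for at most a fraction $e^{-K/16}$ of the sets $A$. Therefore $C_1(1/8,1/4)\ge e^{K/16}/4$.

Theorem 1 now gives, for large $K$ and small $\varepsilon$,
$$n_G(\varepsilon,\tfrac1{16};\mu)\le288\,\varepsilon^{-2}+1\quad\text{if }\mu\le\varepsilon/8,$$
$$n_G(\varepsilon,\tfrac1{16};\mu)\ge c\,e^{K/16}\quad\text{if }\mu\ge2^{18}\varepsilon,$$
where $c>0$ is an absolute constant.

## 6 Equivariant Regression Calibration

We turn to continuous outcomes on which $G$ acts transitively. By Theorem 2, every problem in this section with infinite $\mathcal Y$ is unsolvable without symmetry.

### 6.1 Bounds for Pose Estimation

Let $G$ act transitively by isometries on $(\mathcal Y,\mathrm{dist})$, a space of diameter at most $1$. Use the loss of Example 1 with cost $\mathrm{dist}(a,y)$. Fix $y_0\in\mathcal Y$ with stabilizer $G_0$. Let $N(\rho)$ be the least number of closed $\rho$-balls that cover $\mathcal Y/G_0$ in the quotient metric. Let $V(\rho)$ be the invariant probability of a closed $\rho$-ball in $\mathcal Y$.

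**Theorem 3.** For $0<\varepsilon\le\delta\le1/24$,
$$\frac{N(60\delta)-1}{480\,\varepsilon^2}\le n_G(\varepsilon,\delta)\le\frac{144\,N(\delta/2)}{\varepsilon^2}\cdot\frac{V(\delta)}{V(\delta/2)}+1.$$

*Proof. Upper bound.* Given $p$, draw its random Bayes action $a$. Draw $a'$ uniformly from the ball $B(a,\delta/2)$ and output $e_{a'}$. The distortion is at most $\delta/2$.

Let $a_1,\dots,a_{N(\delta/2)}$ represent the centers of a cover of $\mathcal Y/G_0$. For each $(a,y)$, some $g$ and $i$ satisfy $gy=y_0$ and $B(ga,\delta/2)\subset B(a_i,\delta)$. Let $\nu_i$ be the law of $(e_{ga''},gy_0)$, with $g$ uniform in $G$ and $a''$ uniform in $B(a_i,\delta)$. Then every $\lambda_\omega$ is bounded by $\frac{V(\delta)}{V(\delta/2)}\sum_i\nu_i$. Apply Theorem 1(a) with $\varepsilon/2$ and $\delta/2$.

*Lower bound.* Let $m=\lfloor N(60\delta)/2\rfloor$, which we may assume is positive. A maximal separated set provides $2m$ points $a_j^\pm$ whose $G_0$-orbits are more than $60\delta$ apart. Put $\theta=12\varepsilon$ and draw independent uniform signs $s_1,\dots,s_m$.

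Take $\mathcal X=\mathcal Y$ and $f(x)=e_x$. Let $(X,Y)=(ga,gy_0)$, where $g$ is uniform and the component $a$ is chosen independently:
$$a=y_0\ \text{ with probability }\frac23,\qquad a=a_j^\pm\ \text{ with probability }\frac{1\pm\theta s_j}{6m}.$$
This law is invariant, and $X$ is uniform and independent of the component. Suppose that a learner succeeds with $n\le m/(240\varepsilon^2)$ samples.

Let $A$ be the random Bayes action of the learner's forecast $Q$. The excess loss equals $\mathrm{dist}(A,X)$ on the first component and is at least $-\mathrm{dist}(A,X)$ on the others. Hence $\mathbb E\,\mathrm{dist}(A,X)\le3\delta$. Let $\beta$ be the probability, given the predictor, that $\mathrm{dist}(A,X)>30\delta$. Then $\mathbb E\beta\le1/10$.

Condition on the sample, its components and the learner's randomness. The signs remain independent. Their means are $t_j=\tanh(W_j\operatorname{artanh}\theta)$, where $W_j$ is the count of component $a_j^+$ minus that of $a_j^-$. In particular $|t_j|\le\theta|W_j|$. Since $\theta^2n/(3m)\le1/5$,
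$$\mathbb E\,t_j^2\le\frac{\theta^2n}{3m}+\Big(\frac{\theta^2n}{3m}\Big)^2\le\frac14.$$

Set $w_j(a',y)=\pm1$ if some $g$ has $y=gy_0$ and $\mathrm{dist}(a',ga_j^\pm)\le30\delta$, and set it to $0$ otherwise. By separation, these $2m$ cases are disjoint. So the function
$$\varphi(q,y)=\frac12\sum_j(s_j-t_j)\,\mathbb E[w_j(A,y)\mid Q=q]$$
is bounded by $1$ in absolute value, and
$$\mathrm{ECE}\ge\mathbb E\,\varphi(Q,Y)-\mathbb E\int\varphi(Q,y)\,Q(dy).$$

Average over the conditional law of the signs. The second term vanishes, because the law of $Q$ for a fixed predictor does not depend on them. The first becomes
$$\frac\theta{12m}\sum_j(1-t_j^2)\Big(\mathbb E[w_j(A,Y)\mid a_j^+]-\mathbb E[w_j(A,Y)\mid a_j^-]\Big).$$
Each difference in parentheses is at least $2(1-2\beta)$. Taking expectations gives
$$\mathbb E\,\mathrm{ECE}\ge\frac\theta6\Big(1-\frac14-\frac15\Big)>\varepsilon,$$
a contradiction. ∎

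**Example 4 (Orientations and directions).** On a fixed compact homogeneous Riemannian manifold, the volume ratio in Theorem 3 is bounded. For $SO(3)$ acting on itself, $G_0$ is trivial and $N(\rho)\asymp\rho^{-3}$, so $n_G\asymp\varepsilon^{-2}\delta^{-3}$ for small $\delta$. For $SO(3)$ acting on $S^2$, the quotient $\mathcal Y/G_0$ is an interval, so $n_G\asymp\varepsilon^{-2}\delta^{-1}$.

### 6.2 Directions in High Dimension

One might expect the cost always to be a covering number of the space of (action, outcome) pairs modulo $G$. The next result shows that it is not. That space is an interval in every dimension, yet the cost is unbounded.

Let $\mathcal Y=S^{d-1}$ and $G=O(d)$. Let $D(q)$ be the unit vector along the mean of $q$, or $0$ if the mean vanishes. The cosine loss $\ell(q,y)=\frac12(1-\langle D(q),y\rangle)$ satisfies Assumption 1.

**Theorem 4.** For fixed $0<\delta\le1/20$ and $0<\varepsilon\le2^{-19}$, we have $n_G(\varepsilon,\delta)=\Theta(\log d)$ as $d\to\infty$.

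*Proof. Upper bound.* By Theorem 1(a), it suffices to show that $C_G(\delta,\gamma)=O(\log d)$ for all fixed $\delta\in(0,1/20]$ and $\gamma>0$.

Given $p$, let $a=D(p)$, or let $a$ be a uniform unit vector if $D(p)=0$. Draw $r$ uniformly from $[1-2\delta,1-\delta]$ and $\xi$ uniformly from the unit sphere of $a^\perp$. Output $e_{a'}$, where
$$a'=ra+\sqrt{1-r^2}\,\xi.$$
Since $\mathbb Ea'=(1-\frac32\delta)D(p)$, the distortion is at most $\delta$.

The orbit of $(a',y)$ is determined by $T=\langle a',y\rangle$, so it suffices to dominate the law of $T$ given $a$. With $s=\langle a,y\rangle$,
$$T=rs+\sqrt{1-r^2}\sqrt{1-s^2}\,\zeta,$$
where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. It has variance $1/(d-1)$ and, for $d\ge4$, density at most $\sqrt d$.

Put $b=(\gamma(d-1))^{-1/2}$ and $s_0=2b/\sqrt\delta$, and take $d$ large enough that $s_0\le1/2$. The event $|\zeta|>b$ has probability at most $\gamma$, and we count it as overflow. On its complement there are two cases.

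- If $|s|\ge s_0$, condition on $\zeta$. Then $|\partial T/\partial r-s|\le|s|/2$ and $|T|\le2|s|$. The density of $T$ is therefore at most $4/(\delta\max(|T|,s_0))$.
- If $|s|<s_0$, condition on $r$. Then $|T|\le2s_0$, and the density is at most $2\sqrt{d/\delta}$.

Neither bound depends on $s$. The first integrates over $[-1,1]$ to $O(\log d)$, and the second over $[-2s_0,2s_0]$ to $O(1)$.

*Lower bound.* By Theorem 1(b) with $\gamma=1/20$, it suffices to bound the size of a $(1/10,1/20)$-code. Fix orthonormal vectors $a,a_\perp$ and let $Z\sim\kappa(e_a)$.

The distortion bound at $y=a$ gives $\mathbb E[1-\langle D(Z),a\rangle]\le1/5$. So $\langle D(Z),a\rangle\ge1/2$ with probability at least $3/5$. By equivariance, the law of $D(Z)$ is invariant under the stabilizer of $a$. Hence $\mathbb E\langle D(Z),a_\perp\rangle^2\le1/(d-1)$.

Take $y=sa+\sqrt{1-s^2}\,a_\perp$ with $8/\sqrt{d-1}\le s\le1$. By Chebyshev's inequality, $|\langle D(Z),a_\perp\rangle|\le s/4$ with probability at least $3/4$. Thus the invariant set
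$$B_s=\{(z,y'):s/4\le\langle D(z),y'\rangle\le5s/4\}$$
has $\lambda_{(e_a,y)}$-measure at least $7/20$. Note 1 gives $\nu(B_s)\ge3/10$. The sets $B_s$ with $s=1,6^{-1},6^{-2},\dots$ are disjoint, so
$$\|\nu\|\ge\frac3{10}\log_6\frac{\sqrt{d-1}}8.$$
∎

## 7 Limitations

The two sides of Theorem 1 evaluate the code size at different tolerances, and the lower bound loses a factor $\gamma^5$. It is therefore not a constant-factor formula for every loss and every $\delta$. This is why the sharp dependence on $\delta$ in Theorem 3 needed its own argument.

Our predictors are randomized and equivariant in distribution, and we make no claim about running time. The results are worst-case statements, so they do not predict the ECE of a particular trained network. The impossibility results concern total variation and do not rule out weaker goals such as calibrating a mean and a variance. Unbounded losses, including the unclipped log loss, are not covered.

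## 8 Future Work

Non-compact groups such as $SE(3)$ carry no Haar probability measure, so they call for a local notion of mismatch. For vector-valued outcomes under rotations, Theorem 2 excludes calibration in total variation. It would be useful to find the strongest notion that remains achievable there. It is also natural to ask whether good codes can be learned as the last layer of an equivariant network.

## 9 Discussion and Conclusions

Equivariance helps calibration through its action on the outcomes. For an invariant classifier the worst-case cost is unchanged, which is consistent with the galaxy morphology experiments of Berman et al. When the group moves the outcomes, only their position relative to the forecast has to be learned. This can reduce an exponential cost to a constant, or an infinite cost to a finite one. The saving persists while the mismatch is a small multiple of the target calibration error. Once the mismatch is a large multiple of it, every algorithm again faces the code size of the problem without symmetry.
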